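# Every distribution is the limit law of a trimmed $U$-statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which distributions occur as limits of trimmed $U$-statistics when the kernel, the sampling distribution and the trimming proportions are fixed. Under a non-degeneracy condition, Borovskikh and Weber [*Bernoulli* **16** (2010) 1177–1190] obtained a piecewise linear function of a Gaussian vector. We show that without this condition every distribution on the line occurs, along the full sequence of sample sizes. A single bounded kernel of degree three produces them all. The degree cannot be lowered: for degrees one and two, no continuous distribution with bounded support is a limit, whatever the kernel and the normalization.

## 1. Introduction and statement of results

Borovskikh and Weber [2] carried the limit theorem of Stigler [17] for the trimmed mean over to $U$-statistics whose kernel values are trimmed. They allow the kernel values to have any distribution, and their only hypothesis is that a certain Winsorized kernel is non-degenerate. For untrimmed $U$-statistics with bounded kernels, removing the corresponding hypothesis merely replaces the normal limit by a multiple Wiener integral (see Dynkin and Mandelbaum [8]). We ask what the limit can be for trimmed $U$-statistics. From degree three onwards, it can be anything.

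Consider independent observations $X,X_1,X_2,\ldots$ with distribution $F$ on a measurable space $\mathsf X$, and a symmetric measurable kernel $h:\mathsf X^m\to\mathbb R$. Write $H$ for the distribution function of $h(X_1,\ldots,X_m)$ and $Q=H^{-1}$ for its left-continuous inverse. The smallest and largest $\gamma$-quantiles are $\xi_\gamma^-=Q(\gamma)$ and $\xi_\gamma^+=Q(\gamma+)$, and $\Delta\xi_\gamma$ denotes their difference.

A sample of size $n$ gives $N=\binom nm$ kernel values, with empirical distribution function $H_n$ and order statistics $h_{n1}\le\cdots\le h_{nN}$. Fix $0<\alpha<\beta<1$ and put $N_\gamma=[\gamma N]$. The trimmed $U$-statistic, one of the generalized $L$-statistics of Serfling [16], is

$$
U_{\alpha\beta}=\frac1{N_\beta-N_\alpha}\sum_{i=N_\alpha+1}^{N_\beta}h_{ni}.
$$

We call a distribution $\mu$ a *limit law of degree $m$* if, for some $F$ and $h$ not depending on $n$ and some constants $a_n>0$ and $b_n$,

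$$
a_n^{-1}(U_{\alpha\beta}-b_n)\xrightarrow{d}\mu \tag{1}
$$

as $n\to\infty$ through all the integers.

For $m=1$, the limit laws were studied by Stigler [17] and Cheng [4]. Csörgő, Haeusler and Mason [6] and Griffin and Pruitt [11] described the subsequential limits when the trimmed proportions tend to zero. For $m\ge2$, asymptotic normality under regularity conditions is treated by Serfling [16], Janssen *et al.* [15], Helmers and Ruymgaart [12] and Gijbels *et al.* [10]. Ferger [9] recently showed that, under a non-degeneracy condition, the limit laws of $U$-quantiles and related minimizers fall into Smirnov's four classes.

The closest result to ours is that of [2]. Put $\theta=\int_\alpha^\beta Q(t)\,dt$. If the kernel obtained by Winsorizing $h$ at $\xi_\alpha^+$ and $\xi_\beta^-$ is non-degenerate, then

$$
\frac{\sqrt n}{m}\bigl((\beta-\alpha)U_{\alpha\beta}-\theta\bigr)\xrightarrow{d}\tau_g-\Delta\xi_\alpha\max(\tau_\alpha,0)-\Delta\xi_\beta\min(\tau_\beta,0),
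$$

where $(\tau_\alpha,\tau_g,\tau_\beta)$ is a centered Gaussian vector. Our first theorem shows that none of this structure survives in general.

**Theorem 1.1.** *Let $m\ge3$ and $0<\alpha<\beta<1$. There are a set $\mathsf X\subset\mathbb R^4$ and a bounded symmetric Borel kernel $h$ on $\mathsf X^m$ with the following property. For every probability distribution $\mu$ on $\mathbb R$ there is a distribution $F$ on $\mathsf X$ for which*

$$
n(\log n)^2\,U_{\alpha\beta}\xrightarrow{d}\mu .
$$

*For this $F$, the function $H$ is absolutely continuous and $\Delta\xi_\alpha=\Delta\xi_\beta=0$.*

The limit may thus be discrete, singular or without moments, although the kernel is bounded and both quantiles are unique. By comparison, the universal laws of Doeblin [7] for sums yield only infinitely divisible limits, and only along subsequences.

The next theorem shows that a normalizing factor of order at least $n$ is unavoidable in Theorem 1.1.

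**Theorem 1.2.** *For any $m$, $h$ and $F$, if (1) holds and $\mu$ is non-degenerate with bounded support, then $a_n=O(n^{-1})$.*

The restriction on the degree is also unavoidable.

**Theorem 1.3.** *Let $m\le2$, with $h$ and $F$ arbitrary. If (1) holds and $\mu$ has bounded support, then $\mu$ has an atom. If, in addition, $\xi_\alpha^+<\xi_\beta^-$, then $\mu$ is degenerate.*

The condition $\xi_\alpha^+<\xi_\beta^-$ says only that $Q$ is not constant on $(\alpha,\beta)$.

**Corollary 1.4.** *For any $0<\alpha<\beta<1$, the following are equivalent:*

1. *every distribution on $\mathbb R$ is a limit law of degree $m$;*
2. *the uniform distribution on $[0,1]$ is a limit law of degree $m$;*
3. *$m\ge3$.*

We now write down the kernel of Theorem 1.1.

**Example.** An observation is a point $x=(\varepsilon,p,v,\omega)$ of

$$\mathsf X=\{-1,1\}\times(0,1)\times\mathbb R\times[0,1).$$

Under $F$ the four coordinates are independent, $v$ has distribution $\mu$, and the other three are uniform. Put

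$$
\ell(p)=16-\log p,\qquad q=\ell^{-1/2},\qquad \rho=\ell^{-7/4},\qquad \eta=\min\{|v|\ell^{-1/4},\tfrac12\},
$$

and define two increasing functions of $u\in(0,1)$ by

$$
r_x^{\pm}(u)=\rho\,\bigl[\,2u-1+I\{\pm v<0\}\bigl(I\{u>1-\eta\}-I\{u\le\eta\}\bigr)\bigr].
$$

Both have integral zero and are bounded in modulus by $2\rho$. If $\eta<1/2$, then

$$
\int_0^u\bigl(r_x^+(t)-r_x^-(t)\bigr)\,dt=\frac{v}{\ell(p)^2},\qquad \eta\le u\le1-\eta. \tag{2}
$$

For $u$ uniform on $(0,1)$, call the distributions of $2-q+r_x^\pm(u)$ and $2+q+r_x^\pm(u)$ the *inner* and *outer clusters* of $x$. Their sum $\nu_x^\pm$ is a measure of mass 2 on $(1,3)$. Let $\check\nu_x^-$ be the reflection of $\nu_x^-$ in the origin, and let $\lambda_a$ be the uniform distribution on $[a-1,a+1]$. With

$$\kappa=\tfrac14\min\{\alpha,\beta-\alpha,1-\beta\},\qquad \tau=\binom m2^{-1}\sum_{1\le i<j\le m}\varepsilon_i\varepsilon_j,$$

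associate with $(x_1,\ldots,x_m)$ the probability distribution

$$
\begin{aligned}
M={}&(\alpha-\kappa+\kappa\tau)\lambda_{-4}+(\beta-\alpha-2\kappa-2\kappa\tau)\lambda_0+(1-\beta-\kappa+\kappa\tau)\lambda_4\\
&+\frac\kappa m\sum_{j=1}^m\bigl(\nu_{x_j}^++\check\nu_{x_j}^-\bigr).
\end{aligned} \tag{3}
$$

It does not depend on the $\omega_j$. If $M^{-1}$ is its quantile function, with $M^{-1}(0)=-5$, set

$$
h(x_1,\ldots,x_m)=M^{-1}(\omega_1+\cdots+\omega_m \bmod 1). \tag{4}
$$

This kernel is symmetric, is bounded by 5 and does not depend on $\mu$. The kernel in Theorem 1.1 is $(\beta-\alpha)h/\kappa$.

In this example the two truncation points pass through clusters belonging to one and the same observation. The contributions of all other observations cancel, up to a sampling error of order $n^{-m/2}$, and by (2) what remains is a multiple of that observation's coordinate $v$. The sampling error is negligible when $m\ge3$.

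There are almost surely no ties among the kernel values (4). Hence the statistic $L_{\alpha\beta}$ of [2], which trims by value, differs from $(\beta-\alpha)U_{\alpha\beta}$ by $O(N^{-1})$ and also has every distribution as a limit. The function $H$ in the example is very flat at its two quantiles. We do not know whether every distribution can still be obtained if $H$ must have a positive derivative there.

## 2. Proofs

Throughout, $\gamma$ stands for $\alpha$ or $\beta$, and $c$, $C$ are positive constants that may change from line to line. We write $x_+=\max(x,0)$ and

$$
S_n=\int_\alpha^\beta H_n^{-1}(t)\,dt .
$$

With probability tending to one, $H_n^{-1}$ is bounded by a fixed constant on a neighborhood of $[\alpha,\beta]$. Therefore

$$
P\{|(\beta-\alpha)U_{\alpha\beta}-S_n|\le C/N\}\to1. \tag{5}
$$

The first lemma evaluates $S_n$ in the example.

**Lemma 2.1.** *For the kernel (4), there is an index $i_n\le n$, depending only on $(\varepsilon_i,p_i)_{i\le n}$, such that $\ell(p_{i_n})/\log n\to1$ in probability and*

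$$
S_n=\frac{\kappa\,v_{i_n}}{n\,\ell(p_{i_n})^2}+O_P(n^{-m/2}).
$$

*Proof.* Of two distinct $m$-subsets of $\{1,\ldots,n\}$, each contains an index missing from the other. The sums modulo 1 in (4) are therefore uniform and pairwise independent. This device for producing pairwise independence is well known; see, for example, Janson [14].

Condition on $(\varepsilon_i,p_i,v_i)_{i\le n}$. Then $H_n(y)$ has variance at most $1/(4N)$. Its mean $M_n(y)$ is the distribution function obtained from (3) on replacing $m^{-1}\sum_{j\le m}$ by $n^{-1}\sum_{j\le n}$ and $\tau$ by

$$t_n=\binom n2^{-1}\sum_{i<j\le n}\varepsilon_i\varepsilon_j.$$

With $\bar S_n=\int_\alpha^\beta M_n^{-1}(t)\,dt$, we obtain

$$
E|S_n-\bar S_n|\le E\int_0^1|H_n^{-1}-M_n^{-1}|\,dt=E\int_{-5}^5|H_n-M_n|\,dy\le5N^{-1/2}. \tag{6}
$$

Trimming $M_n$ removes the components $\lambda_{\pm4}$ and keeps the component $\lambda_0$, which has mean zero. Of the clusters on each side of the origin, it keeps the part of mass $\kappa(1+t_n)$ nearest to the origin. Let $\Gamma^\pm(s)$ be the integral of $y$ over the lowest part of mass $s$ of $\sum_{i\le n}\nu_{X_i}^\pm(dy)$. With $s_n=nt_n$, we then have

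$$
\bar S_n=\frac\kappa n\bigl(\Gamma^+(n+s_n)-\Gamma^-(n+s_n)\bigr). \tag{7}
$$

Moreover,

$$
s_n=\frac{(\varepsilon_1+\cdots+\varepsilon_n)^2-n}{n-1}\xrightarrow{d}Z^2-1,
$$

where $Z$ is standard normal. The limit almost surely exceeds $-1$ and is not an integer.

Let $p_{(1)}<p_{(2)}<\cdots$ be the ordered $p_i$. For fixed $k$, the variables $np_{(j)}$, $j\le k+1$, converge jointly to the first arrival times $T_j$ of a unit Poisson process. For $j\le k$, it follows that $\ell(p_{(j)})/\log n\to1$ in probability and

$$
(\log n)^{3/2}\bigl(q(p_{(j+1)})-q(p_{(j)})\bigr)\xrightarrow{d}\tfrac12\log(T_{j+1}/T_j)>0,
$$

whereas $\rho(p_{(k+1)})=O_P((\log n)^{-7/4})$. The functions $q\pm2\rho$ are positive and increasing in $p$, since $\ell\ge16$. Hence, with probability tending to one, each of the intervals $[q-2\rho,q+2\rho]$ belonging to $p_{(1)},\ldots,p_{(k)}$ lies strictly below all the intervals belonging to larger $p_i$.

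Let $i_n$ be the index of $p_{(j)}$ for $j=\max\{1,\lceil s_n\rceil\}$, and let $u_n=s_n-[s_n]$. Suppose that the separation just described holds and that $s_n\in(-1,k)$ is not an integer. For either sign, the lowest part of mass $n+s_n$ is then made up as follows.

- If $s_n<0$, it consists of all inner clusters except that of $X_{i_n}$, and the lowest part of mass $u_n$ of that cluster.
- If $s_n>0$, it consists of all inner clusters, the first $j-1$ outer clusters, and the lowest part of mass $u_n$ of the outer cluster of $X_{i_n}$.

A complete cluster has the same mean for both signs. Since $k$ is arbitrary, (7) shows that, with probability tending to one,

$$
\bar S_n=\frac\kappa n\int_0^{u_n}\bigl(r^+_{X_{i_n}}(t)-r^-_{X_{i_n}}(t)\bigr)\,dt .
$$

The rank $j$ is bounded in probability, so $\ell(p_{i_n})/\log n\to1$ in probability. As $i_n$ is independent of the $v_i$, the variable $v_{i_n}$ has distribution $\mu$, and so $\eta(X_{i_n})\to0$ in probability. The limiting distribution of $u_n$ is concentrated on $(0,1)$. Thus (2) applies with probability tending to one, and (6) completes the proof. $\square$

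**Proof of Theorem 1.1.** For the kernel (4) and $m\ge3$, Lemma 2.1 and (5) give

$$
\frac{\beta-\alpha}{\kappa}\,n(\log n)^2U_{\alpha\beta}=v_{i_n}+o_P(1),
$$

and $v_{i_n}$ has distribution $\mu$. Each distribution (3) is absolutely continuous, and hence so is their mixture $H$. Since $E\tau=0$, we have $H(-2)=\alpha$ and $H(2)=\beta$. The clusters with small $p$ give positive mass to every one-sided neighborhood of $\pm2$, so both quantiles are unique. $\square$

We now turn to arbitrary $h$ and $F$. For a bounded symmetric kernel $k$, write $U_n(k)$ for its $U$-statistic and $\Pi k(x)=Ek(x,X_2,\ldots,X_m)-Ek$ for its first projection. The Hoeffding decomposition gives

$$
U_n(k)=Ek+\frac mn\sum_{i=1}^n\Pi k(X_i)+V_n(k),\qquad EV_n(k)^2\le C\|k\|_\infty^2n^{-2}. \tag{8}
$$

If one of the events $\{h<\xi_\gamma^-\}$ and $\{h\le\xi_\gamma^-\}$ has probability $\gamma$, let $\chi_\gamma$ be its indicator. Otherwise $\gamma$ lies strictly inside a jump of $H$, and we let $\chi_\gamma$ be the constant $\gamma$. Put

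$$
e_y=I\{h\le y\},\qquad f_\gamma=\Pi\chi_\gamma,\qquad D_\gamma=U_n(\chi_\gamma)-\gamma,\qquad \Lambda_\gamma=\frac mn\sum_{i=1}^nf_\gamma(X_i).
$$

When $\chi_\gamma$ is an indicator, the events $\{\chi_\gamma=1\}$ and $\{h\le y\}$ are nested, so

$$E|e_y-\chi_\gamma|=|H(y)-\gamma|. \tag{9}$$

We use two estimates, the second of which holds for each fixed $K$ when $\chi_\gamma$ is an indicator:

$$
\sup_y|H_n(y)-H(y)|=O_P(n^{-1/2}),\qquad
\sup_{|H(y)-\gamma|\le K/\sqrt n}|H_n(y)-H(y)-\Lambda_\gamma|=O_P(n^{-3/4}). \tag{10}
$$

To see this, first replace $\Lambda_\gamma$ by $D_\gamma$, at a cost of $O_P(n^{-1})$. A $U$-statistic is an average of means of $[n/m]$ independent terms (Hoeffding [13]). By Jensen's inequality, the expected suprema are at most those for an ordinary empirical distribution function based on $[n/m]$ points. For the latter, the expected oscillation of the error over an interval of probability $\delta$ is at most $C(\delta/n)^{1/2}$.

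For $z=(z_\alpha,z_\beta)\in\mathbb R^2$, define the bounded kernel

$$
w_z=\beta z_\beta-(z_\beta-h)_+-\alpha z_\alpha+(z_\alpha-h)_+ .
$$

If $z_\alpha\le z_\beta$, it differs by a constant from $h$ Winsorized at $z_\alpha$ and $z_\beta$. We have $w_{(0,0)}=0$ and

$$
w_z-w_{\zeta}=\int_{\zeta_\beta}^{z_\beta}(\beta-e_y)\,dy-\int_{\zeta_\alpha}^{z_\alpha}(\alpha-e_y)\,dy. \tag{11}
$$

By Fubini's theorem, for any real $x$,

$$\int_0^\gamma H_n^{-1}(t)\,dt=\gamma x-\int_{-\infty}^xH_n(y)\,dy+R_\gamma(x),$$

where

$$
R_\gamma(x)=\int_x^\infty(\gamma-H_n(y))_+\,dy+\int_{-\infty}^x(H_n(y)-\gamma)_+\,dy .
$$

Consequently,

$$
S_n=U_n(w_z)+R_\beta(z_\beta)-R_\alpha(z_\alpha). \tag{12}
$$

If $z_\gamma\in[\xi_\gamma^-,\xi_\gamma^+]$ for both levels, the same identity for $H$ gives $Ew_z=\theta$. In that case also $R_\gamma(z_\gamma)\le|H_n^{-1}(\gamma)-z_\gamma|\sup|H_n-H|$, so that

$$
S_n-\theta=O_P(n^{-1/2}). \tag{13}
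$$

The next lemma shows that the Winsorizing points in (12) need only be located approximately. The argument is of Bahadur type; compare Choudhury and Serfling [5] and Gijbels *et al.* [10] for smooth $H$.

**Lemma 2.2.** (i) *If $f_\gamma\ne0$, then, for each $K$,*

$$
\sup_{|u-\Lambda_\gamma|\le Kn^{-3/4}}R_\gamma(Q(\gamma-u))=o_P(n^{-1}).
$$

(ii) *If $f_\gamma=0$, then $D_\gamma=O_P(n^{-1})$ and*

$$
R_\gamma(\xi_\gamma^\pm)=\Delta\xi_\gamma\,(\pm D_\gamma)_++o_P(n^{-1}).
$$

*Proof.* (i) We have $y\ge Q(\gamma-u)$ if and only if $H(y)-\gamma+u\ge0$. The integrand of $R_\gamma(Q(\gamma-u))$ therefore vanishes unless zero lies between $H_n(y)-\gamma$ and $H(y)-\gamma+u$. In that case both numbers are at most $|H_n(y)-H(y)-u|$ in modulus.

Apply the two parts of (10) in turn. For large $C$, outside an event of arbitrarily small probability, the integrand is at most $Cn^{-3/4}$ and vanishes unless

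$$
|H(y)-\gamma|\le Cn^{-1/2},\qquad |H(y)-\gamma+\Lambda_\gamma|\le Cn^{-3/4}. \tag{14}
$$

This holds simultaneously for all $u$ in the stated range.

By the Berry–Esseen theorem, the second inequality in (14) has probability $O(n^{-1/4})$, uniformly in $y$. In particular, with probability tending to one, it fails for all $y$ with $H(y)=\gamma$. The remaining $y$ satisfying (14) form a set whose expected Lebesgue measure is at most

$$
O(n^{-1/4})\operatorname{Leb}\{y:0<|H(y)-\gamma|\le Cn^{-1/2}\}=o(n^{-1/4}),
$$

because the displayed sets are eventually bounded and decrease to the empty set. This proves (i).

(ii) If $\chi_\gamma$ is constant, then $D_\gamma=0$, and $R_\gamma(\xi_\gamma^\pm)=0$ with probability tending to one. Otherwise $D_\gamma=O_P(n^{-1})$ by (8). Almost surely $H_n-\gamma=D_\gamma$ on $(\xi_\gamma^-,\xi_\gamma^+)$, which gives the main term. To the right of this interval $H_n-\gamma\ge D_\gamma$, and to the left $H_n-\gamma\le D_\gamma$. The rest of the integral is thus at most $|D_\gamma|$ times the distance from $H_n^{-1}(\gamma)$ to $[\xi_\gamma^-,\xi_\gamma^+]$. That distance is $o_P(1)$. $\square$

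**Proof of Theorem 1.2.** We merge two samples of size $n$ that give nearly extreme values of the statistic and have nearly the same truncation points. The merged sample gives a comparable value, and we show that such values are not rare among samples of size $2n$.

Write $Y_n=(\beta-\alpha)U_{\alpha\beta}$. After an affine change, we may assume that $(Y_n-b_n)/a_n\xrightarrow{d}\mu$ and that the support of $\mu$ has minimum 0 and maximum 1. By (5) and (13), $a_n=O(n^{-1/2})$.

Let $d\in\{0,1,2\}$ be the dimension of the span of $f_\alpha$ and $f_\beta$ in $L^2(F)$. Let $\mathbf f:\mathsf X\to\mathbb R^d$ be a bounded function whose coordinates form an orthonormal basis of this span, and put $\bar{\mathbf f}_j=j^{-1}\sum_{i\le j}\mathbf f(X_i)$. Then $\Lambda_\gamma$ is a fixed linear function of $\bar{\mathbf f}_n$.

Partition $\mathbb R^d$ into cubes of side $n^{-3/4}$, with a single cube if $d=0$. For a cube $J$, let $u_\gamma(J)$ be the value of that linear function at its center. Set $z_\gamma(J)=Q(\gamma-u_\gamma(J))$, or zero if this is undefined, and

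$$k_J=Ew_{z(J)}+m\Pi w_{z(J)}.$$

By (11), $|V_n(w_z)|\le2\int_{-K}^K|V_n(e_y)|\,dy$ for $z\in[-K,K]^2$, and this is $O_P(n^{-1})$ by (8). Hence, if $J_j$ is the cube containing $\bar{\mathbf f}_j$, then (5), (12) and Lemma 2.2 give

$$
Y_j=\frac1j\sum_{i=1}^jk_{J_j}(X_i)+O_P(n^{-1}),\qquad j=n,\ 2n. \tag{15}
$$

For $K$ large enough, the event

$$
A_n=\Bigl\{\frac1n\sum_{i=1}^nk_{J_n}(X_i)\ge b_n+0.95a_n-\frac Kn,\quad |\bar{\mathbf f}_n|\le\frac K{\sqrt n}\Bigr\}
$$

therefore has probability bounded away from zero for large $n$. Let $B_n$ be the event that both halves of $X_1,\ldots,X_{2n}$ satisfy $A_n$ and determine the same cube. Only $O(n^{d/4})$ cubes are possible, so the Cauchy–Schwarz inequality yields

$$
P(B_n)=\sum_JP(A_n\cap\{J_n=J\})^2\ge cn^{-d/4}. \tag{16}
$$

Since cubes are convex, $B_n$ is contained in

$$
A_n^*=\Bigl\{\frac1{2n}\sum_{i=1}^{2n}k_{J_{2n}}(X_i)\ge b_n+0.95a_n-\frac Kn\Bigr\}.
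$$

We claim that $\liminf P(A_n^*)>0$. For $d=0$ this follows from (16). For $d\ge1$, put $\delta_i=\mathbf f(X_i)-\mathbf f(X_{n+i})$, and let $\Omega_n$ be the event that all eigenvalues of $n^{-1}\sum_{i\le n}\delta_i\delta_i^{\mathsf T}$ are at least 1. This matrix has mean twice the identity and its summands are bounded, so $P(\Omega_n^c)\le Ce^{-cn}$.

Independently for each $i\le n$, interchange $X_i$ and $X_{n+i}$ with probability $1/2$. This preserves the distribution of the sample and leaves $A_n^*$ and $\Omega_n$ unchanged. The new sample can belong to $B_n$ only if

$$
\Bigl|n^{-1/2}\sum_{i=1}^n\sigma_i\delta_i\Bigr|\le2n^{-1/4},
$$

where the independent signs $\sigma_i$ record the interchanges.

For a sum of independent centered vectors in $\mathbb R^d$ with identity covariance, the error of the normal approximation on convex sets is at most a constant times the sum of the third absolute moments (Bentkus [1]). Given a sample in $\Omega_n$, the last inequality thus has probability at most $C(n^{-d/4}+n^{-1/2})$, which is $O(n^{-d/4})$ because $d\le2$. It follows that

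$$
P(B_n)\le Ce^{-cn}+Cn^{-d/4}P(A_n^*),
$$

and (16) proves the claim.

Now $Y_{2n}\le b_{2n}+1.05a_{2n}$ with probability tending to one. Combining this with the claim and (15), we obtain, for large $n$,

$$
b_{2n}+1.05a_{2n}\ge b_n+0.95a_n-C/n .
$$

The same argument at the lower end of the support gives

$$b_{2n}-0.05a_{2n}\le b_n+0.05a_n+C/n.$$

Subtraction yields $a_n\le\frac{11}9a_{2n}+C/n$, and so, for every $j$,

$$
a_n\le\Bigl(\frac{11}9\Bigr)^ja_{2^jn}+\frac Cn\sum_{i\ge0}\Bigl(\frac{11}{18}\Bigr)^i .
$$

The first term tends to zero as $j\to\infty$, since $a_n=O(n^{-1/2})$ and $11/9<\sqrt2$. $\square$

Two further lemmas are needed for Theorem 1.3. Let $m\le2$. For bounded functions $\psi,\varphi$ with mean zero, write $k[\psi,\varphi]=Ek(X_1,X_2)\psi(X_1)\varphi(X_2)$, and define

$$
s_\gamma(\psi)=\begin{cases}
Ef_\gamma(X)\psi(X),& f_\gamma\ne0,\\
\chi_\gamma[\psi,\psi],& f_\gamma=0\text{ and }\chi_\gamma\text{ is not constant},\\
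1,&\chi_\gamma\text{ is constant}.
\end{cases}
$$

The second case arises only for $m=2$. Call $\psi$ *admissible* if $s_\alpha(\psi)s_\beta(\psi)\ne0$. Each $s_\gamma$ is a non-zero continuous polynomial in $\psi$, so the admissible functions form an open dense set in the supremum norm.

An admissible $\psi$ selects the quantiles

$$\zeta_\gamma=\xi_\gamma^-\ \text{ if }s_\gamma(\psi)>0,\qquad \zeta_\gamma=\xi_\gamma^+\ \text{ if }s_\gamma(\psi)<0.$$

Call the level $\gamma$ *moving* if $f_\gamma\ne0$ and $Q(\gamma-u)\ne\zeta_\gamma$ for all small $u$ having the sign of $s_\gamma(\psi)$. If $f_\gamma\ne0$ and $\gamma$ is not moving, then $Q(\gamma-u)=\zeta_\gamma$ for all sufficiently small such $u$, by monotonicity.

**Lemma 2.3.** *Let $m\le2$ and suppose that, for some constants $K$ and $b_n$,*

$$
P\{|S_n-b_n|\le K/n\}\to1. \tag{17}
$$

*Let $\psi$ be admissible and $w=w_\zeta$. Then $\Pi w=0$. If $m=2$, then $w(x,y)-\theta$ is almost everywhere a linear combination of the products $f_\gamma(x)f_{\gamma'}(y)$ with $\gamma$ and $\gamma'$ moving.*

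*Proof.* Fix a large $T$ and draw the sample from $F^{(n)}=(1+T\psi/\sqrt n)F$. The likelihood ratio with respect to $F^n$ has second moment at most $\exp(T^2E\psi^2)$. Events of vanishing probability under $F^n$ therefore still have vanishing probability, and (10), (17) and Lemma 2.2 remain valid. Projections and the constants defined above continue to refer to $F$.

Under the new distribution, $\sqrt n\Lambda_\gamma$ has mean $mT\int f_\gamma\psi\,dF$ and variance at most $m^2$. For $m=2$ and bounded $k$, the variance formula for $U$-statistics gives

$$
E\,nV_n(k)=T^2k[\psi,\psi],\qquad \operatorname{Var}(nV_n(k))\le C\|k\|_\infty^2(1+T^2), \tag{18}
$$

with $C$ independent of $T$.

Let $G_n$ be the event that, at each level with non-constant $\chi_\gamma$, the sign of $s_\gamma(\psi)$ is shared by $\Lambda_\gamma$ if $f_\gamma\neq0$, and by $D_\gamma=V_n(\chi_\gamma)$ if $f_\gamma=0$. By Chebyshev's inequality, $\liminf_nP(G_n)\to1$ as $T\to\infty$.

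Put $z_\gamma=Q(\gamma-\Lambda_\gamma)$ at moving levels and $z_\gamma=\zeta_\gamma$ at the others. There are constants $\delta_n\to0$ such that $|z_\gamma-\zeta_\gamma|\le\delta_n$ on $G_n$, outside an event of probability $o(1)$. On $G_n$ we also have

$$
|H(y)-\gamma|\le|\Lambda_\gamma|\quad\text{for }y\text{ strictly between }z_\gamma\text{ and }\zeta_\gamma, \tag{19}
$$

and, by (12) and Lemma 2.2,

$$
S_n=U_n(w_z)+o_P(n^{-1}). \tag{20}
$$

**The first projection.** By (10), (11) and (19), $U_n(w_z-w)=o_P(n^{-1/2})$ on $G_n$. Hence, on that event,

$$\sqrt n(S_n-\theta)=mn^{-1/2}\sum_{i\le n}\Pi w(X_i)+o_P(1).$$

If $\Pi w\ne0$, the sum on the right has a non-degenerate normal limit. It then cannot lie within $o(1)$ of a deterministic sequence with probability bounded away from zero. So (17) forces $\Pi w=0$.

**The second projection.** Let $m=2$. Take a bounded $\varphi$ with mean zero, orthogonal to $f_\gamma$ at every moving level. Suppose it is so small that $\|\varphi\|_\infty\le1/2$ and $s_\gamma(\psi\pm\varphi)$ has the sign of $s_\gamma(\psi)$ at both levels.

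Form a second sample $X_i'$ by independently replacing each $X_i$, with probability $T/\sqrt n$, by a fresh observation from $F^{(n)}+\varphi F$. The $X_i'$ are independent with distribution $(1+T(\psi+\varphi)/\sqrt n)F$. We mark quantities computed from them by a prime.

At a moving level, $\Lambda_\gamma'-\Lambda_\gamma$ has mean zero and variance $O(n^{-3/2})$. Thus, by Lemma 2.2, (20) holds on $G_n\cap G_n'$ for the second sample with the *same* $z$. By (11) and (18), on $G_n$ and with probability $1-o(1)$,

$$
|V_n(w_z-w)|\le\sum_\gamma\int_{|y-\zeta_\gamma|\le\delta_n}|V_n(e_y)|\,dy=o_P(n^{-1}),
$$

and likewise for $V_n'$. Therefore, on $G_n\cap G_n'$,

$$
n(S_n'-S_n)=\Xi_n+nV_n'(w)-nV_n(w)+o_P(1), \tag{21}
$$

where

$$\Xi_n=2\sum_{i=1}^n\bigl(\Pi w_z(X_i')-\Pi w_z(X_i)\bigr).$$

Condition on a first sample in $G_n$ with $|z_\gamma-\zeta_\gamma|\le\delta_n$, and let $F_n$ be its empirical distribution. Since $\Pi w_z=\Pi(w_z-w)$, the variable $\Xi_n$ is a sum of independent terms bounded by $C\delta_n$. Its conditional mean is

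$$
2T\sqrt n\Bigl(\int\varphi\,\Pi w_z\,dF+\int\Pi w_z\,d(F^{(n)}-F_n)\Bigr).
$$

Insert (11), in which only the moving levels contribute. For $y$ between $z_\gamma$ and $\zeta_\gamma$, orthogonality, (9) and (19) give

$$
\Bigl|\int\varphi\,\Pi e_y\,dF\Bigr|=\Bigl|\int\varphi\,\Pi(e_y-\chi_\gamma)\,dF\Bigr|\le|\Lambda_\gamma|=O_P(n^{-1/2}).
$$

For each fixed $y$ we also have $E|\int\Pi e_y\,d(F^{(n)}-F_n)|\le n^{-1/2}$. The integration in $y$ is confined to $|y-\zeta_\gamma|\le\delta_n$, so the conditional mean is $o_P(1)$.

It follows that each of the events $\{\Xi_n\ge-1\}$ and $\{\Xi_n\le1\}$ has conditional probability at least $1/2-o_P(1)$. Here we use Chebyshev's inequality if the conditional variance is at most $1/4$, and the Berry–Esseen theorem otherwise.

Put $\Delta=w[\psi+\varphi,\psi+\varphi]-w[\psi,\psi]$ and suppose that $\Delta>0$. For sufficiently large $T$, (18) and (21) show that

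$$
n(S_n'-S_n)\ge\tfrac12T^2\Delta-2>2K
$$

with probability at least $1/4$ for all large $n$. This contradicts (17), which holds for both samples. The case $\Delta<0$ is excluded in the same way.

Thus $2w[\psi,\varphi]+w[\varphi,\varphi]=0$. Using $-\varphi$ as well, we get $w[\psi,\varphi]=0$, and by linearity the smallness of $\varphi$ is immaterial. The argument applies to all $\psi$ in a neighborhood of the given one, since these select the same $\zeta$ and the same moving levels. By linearity again, the identity holds for all bounded $\psi$ with mean zero.

Together with $\Pi w=0$, this shows that the symmetric integral operator with kernel $w-\theta$ vanishes on the orthogonal complement of the moving $f_\gamma$. This is the assertion. $\square$

**Lemma 2.4.** *Let $W$ be a symmetric kernel of degree two with values in $[0,1]$, and put*

$$
\pi(x)=\bigl(P\{W(x,X)=0\},\,P\{W(x,X)=1\}\bigr).
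$$

*Suppose that $W(x,y)=B(\pi(x),\pi(y))$ almost everywhere, where $B$ is affine in each of its two arguments. Then $W$ takes only finitely many values outside a null set.*

*Proof.* Let $\lambda$ be the distribution of $\pi(X)$ and $\mathsf K\subset\mathbb R^2$ the convex hull of its support. Then $0\le B\le1$ on $\mathsf K\times\mathsf K$. For $a\in\mathsf K$ and $j=0,1$, the set

$$\mathcal F_j(a)=\{b\in\mathsf K:B(a,b)=j\}$$

is therefore empty or a face of $\mathsf K$. By Fubini's theorem, $\lambda$ is concentrated on

$$
\Sigma=\{a\in\mathsf K:a=(\lambda(\mathcal F_0(a)),\lambda(\mathcal F_1(a)))\}.
$$

It suffices to show that $\Sigma$ is finite.

First, no line contains four points of $\Sigma$. If $a_1,\ldots,a_4$ lay on a line in that order, then

$$\mathcal F_j(a_2)=\mathcal F_j(a_1)\cap\mathcal F_j(a_4)=\mathcal F_j(a_3),\qquad j=0,1,$$

and so $a_2=a_3$.

Second, a point of a planar convex set belongs to at most four faces: the point itself, two edges and the whole set. Hence at most $4/\delta$ faces have $\lambda$-measure at least $\delta$. Each coordinate thus takes only finitely many values exceeding $\delta$ on $\Sigma$. By the first observation, only finitely many points of $\Sigma$ lie outside any given neighborhood of the origin.

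Suppose that $\Sigma$ is infinite. It is then a sequence $a_k\to0$, and all but finitely many $a_k$ have both coordinates positive. For such $k$, the face $\mathcal F_0(a_k)$ contains an atom $b_k\in\Sigma$ of $\lambda$, whose mass is at most the first coordinate of $a_k$. No atom can occur infinitely often among the $b_k$, so $b_k\to0$ and

$$B(0,0)=\lim B(a_k,b_k)=0.$$

The same argument with $\mathcal F_1$ gives $B(0,0)=1$, a contradiction. $\square$

**Proof of Theorem 1.3.** We always have $\xi_\alpha^+\le\xi_\beta^-$, and we treat strict inequality and equality separately.

**The case $\xi_\alpha^+<\xi_\beta^-$.** Suppose that $\mu$ is non-degenerate with bounded support. By Theorem 1.2 and (5), condition (17) holds for suitable constants. For any admissible $\psi$, the kernel

$$
W=\min\{\max\{h,\zeta_\alpha\},\zeta_\beta\}
$$

differs from $w_\zeta$ by a constant. It is not constant, because it takes each of the values $\zeta_\alpha<\zeta_\beta$ with positive probability. For $m=1$ this already contradicts Lemma 2.3, so let $m=2$.

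Suppose first that $f_\alpha$ and $f_\beta$ are not non-zero positive multiples of one another. Take

$$\psi=f_\beta/\|f_\beta\|_2-f_\alpha/\|f_\alpha\|_2,$$

with $0/0=0$, and perturb it slightly to make it admissible. Then $s_\alpha(\psi)<0$ if $f_\alpha\ne0$, and $s_\beta(\psi)>0$ if $f_\beta\ne0$.

If $\alpha$ is moving, then $Q(\alpha+u)>\zeta_\alpha=Q(\alpha+)$ for all small $u>0$. Hence the distribution of $W$ has infinite support, and $H(\zeta_\alpha)=\alpha$, so that

$$
f_\alpha(x)=P\{W(x,X)=\zeta_\alpha\}-\alpha .
$$

If $\beta$ is moving, the support is again infinite, and $H(\zeta_\beta-)=\beta$, so that

$$
f_\beta(x)=1-\beta-P\{W(x,X)=\zeta_\beta\}.
$$

By Lemma 2.3, the kernel $W$, rescaled to $[0,1]$, satisfies the hypothesis of Lemma 2.4. Its distribution therefore has finite support, and neither level is moving. But then Lemma 2.3 says that $W$ is constant, a contradiction.

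Suppose next that $f_\beta=cf$, where $f=f_\alpha\ne0$ and $c>0$. Take $\psi=f$, so that $\zeta_\gamma=\xi_\gamma^-$. By Lemma 2.3, $W$ is a non-constant affine function of $f(x)f(y)$. It attains its minimum on $\{\chi_\alpha=1\}$ and its maximum on $\{\chi_\beta=0\}$. Moreover,

$$
\begin{aligned}
E\chi_\alpha\,(f(X_1)+f(X_2))&=2\|f\|_2^2>0,\\
E(1-\chi_\beta)(f(X_1)+f(X_2))&=-2c\|f\|_2^2<0.
\end{aligned} \tag{22}
$$

Let $l<0<u$ be the essential infimum and supremum of $f$. On one of the two sets, $f(x)f(y)$ equals its minimum $lu$, and there $f(x)+f(y)=l+u$. By (22), $l+u\ne0$. On the other set, $f(x)f(y)=\max\{l^2,u^2\}$, and there too $f(x)+f(y)$ has the sign of $l+u$. The two expectations in (22) thus have the same sign, a contradiction.

**The case $\xi_\alpha^+=\xi_\beta^-=\xi$.** Suppose that $\mu$ has no atom. We show that its support is unbounded. Here $H(\xi-)\le\alpha$ and $H(\xi)\ge\beta$. On the event

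$$
E_n=\{H_n(\xi-)\le\alpha,\ H_n(\xi)\ge\beta\}
$$

we have $U_{\alpha\beta}=\xi$, so $P(E_n)\to0$.

We use the classical limit theorem for $U$-statistics [8]. At levels with non-constant $\chi_\gamma$, the variables $\sqrt nD_\gamma$ (if $f_\gamma\ne0$) or $nD_\gamma$ (if $f_\gamma=0$) converge jointly to variables $Z_\gamma$. These are, respectively, the single Wiener integral of $mf_\gamma$ and the double Wiener integral of $\chi_\gamma-\gamma$, with respect to one isonormal process $G$ on $L^2(F)$. Each $Z_\gamma$ is non-zero with mean zero, so it takes both signs with positive probability.

If $H(\xi-)<\alpha$ or $H(\xi)>\beta$, the corresponding condition in $E_n$ holds with probability tending to one, and it follows that $\liminf P(E_n)>0$. Hence $H(\xi-)=\alpha$ and $H(\xi)=\beta$. Then $\chi_\alpha=I\{h<\xi\}$ and $\chi_\beta=I\{h\le\xi\}$ almost surely, and

$$
P\{Z_\alpha<0<Z_\beta\}=0. \tag{23}
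$$

Suppose that one integral is single and the other double. Replacing $G$ by $-G$ changes the sign of the first and preserves the second, and this contradicts (23).

Suppose that both are double, and write $Z(G)=(Z_\alpha,Z_\beta)$. Let $G_1,G_2,G_3$ be independent copies of $G$. For a unit vector $t\in\mathbb R^3$, the vector $Z(\sum t_jG_j)$ has the same distribution as $Z(G)$. As a function of $t$, it is a pair of real quadratic forms with diagonal coefficients $Z(G_j)$. By continuity, the image of the unit sphere almost surely lies in the support of $Z(G)$.

Brickman [3] proved that the image of the unit sphere of $\mathbb R^3$ under a pair of real quadratic forms is convex. The segment from $Z(G_1)$ to $Z(G_2)$ thus lies in the support almost surely, and so the support is convex. Since $\chi_\alpha-\alpha$ and $\chi_\beta-\beta$ are linearly independent, $Z(G)$ has a non-singular covariance matrix. Its mean, the origin, is then an interior point of the support, which again contradicts (23).

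Both integrals are therefore single, and (23) forces $f_\alpha$ to be a positive multiple of $f_\beta$. Put $\tau_n=-\sqrt n\Lambda_\beta$, which has a non-degenerate normal limit. On $\{\tau_n>1\}$, outside an event of probability $o(1)$, we have $H_n(\xi-)\le\alpha\le H_n(\xi)$, and hence

$$
U_{\alpha\beta}-\xi=\frac N{N_\beta-N_\alpha}\int_\xi^\infty\bigl(N_\beta/N-H_n(y)\bigr)_+\,dy .
$$

By (10), outside a further event of probability $o(1)$, this lies between $\Psi_n(\tau_n-1)$ and $\Psi_n(\tau_n+1)$, where

$$
\Psi_n(x)=\frac N{N_\beta-N_\alpha}\int_\xi^\infty\bigl(\beta+xn^{-1/2}-H(y)\bigr)_+\,dy .
$$

The function $\Psi_n$ is convex and non-decreasing, and $\Psi_n(0)=0$.

The event $\{1<\tau_n<2\}$ shows that $0\le U_{\alpha\beta}-\xi\le\Psi_n(3)$ with probability bounded away from zero. Since $\mu$ has no atom, $\Psi_n(3)\ge ca_n$ for large $n$. For any fixed $k>1$, the event $\{\tau_n>3k+1\}$ shows that

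$$
U_{\alpha\beta}-\xi\ge\Psi_n(3k)\ge k\Psi_n(3)
$$

with probability bounded away from zero. The support of $\mu$ thus has diameter at least $(k-1)c$ for every $k$, and is unbounded. $\square$

In Corollary 1.4, the third statement implies the first by Theorem 1.1, the first implies the second trivially, and the second implies the third by Theorem 1.3.
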